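# Exact Recovery of Tensor Robust Principal Component Analysis under Ill-Conditioned Linear Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor Robust Principal Component Analysis (TRPCA) separates a tensor of low tubal rank from sparse errors by convex optimization. Lu and Zhou proved exact recovery for $n\times n\times n_3$ tensors of tubal rank $O(n/(\mu\log^2(nn_3)))$, provided that the transform defining the rank is orthogonal up to scale. We remove this restriction without changing the convex program. For every invertible transform, we prove exact recovery up to rank of order $n/(\mu\omega^2\log(nn_3))$. Here $\omega$ is a trimmed condition number, which equals one for orthogonal transforms and can stay bounded while the usual condition number diverges. Neither the logarithm nor the power of $\omega$ can be improved in general. We then show that the conditioning typically costs nothing. If the singular vectors of the transform and of the transformed slices are random, recovery is exact up to rank proportional to $n$, whatever the singular values of the transform are. Both results allow any fraction below one half of randomly located errors with adversarial values.

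## I. Introduction

Multiway data such as videos and spectral images are often close to low rank, but some of their entries may be grossly wrong. TRPCA models such data as $\mathcal X=\mathcal L_0+\mathcal S_0\in\mathbb R^{n_1\times n_2\times n_3}$, with $\mathcal L_0$ of low rank and $\mathcal S_0$ sparse, and asks for both terms. For matrices, Candès et al. [1] solved this problem by minimizing a weighted sum of the nuclear norm and the $\ell_1$-norm.

An extension to tensors needs a tractable notion of rank. The tubal rank is the largest rank of a frontal slice after a linear transform has been applied along the third mode. Lu et al. [2] proved a recovery guarantee for the Fourier transform. The underlying algebra is defined for any invertible matrix $L$ [3], and this leads to the program (see Section II for the notation)

$$\min_{\mathcal L,\mathcal S}\ \|L\mathcal L\|_{\rm nuc}+\lambda\|\mathcal S\|_1,\quad\text{s.t. }\ \mathcal X=\mathcal L+\mathcal S. \tag{1}$$

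Lu and Zhou [4] analyzed (1) under the assumption $L^\top L=LL^\top=\ell I$. For square slices, they recover a $\mu$-incoherent tensor of tubal rank $O(n/(\mu\log^2(nn_3)))$ from a small constant fraction of errors with fixed signs. Song, Ng and Zhang [5] obtained the same order for unitary transforms, with missing entries allowed.

We know of no guarantee for (1) without orthogonality. The closest work is that of Ge et al. [6], who treat general transforms for tensor completion, where there are no errors. Their sampling rate contains a squared logarithm and the square of the condition number $\kappa(L)$. Such a bound is vacuous once $\kappa(L)$ exceeds $\sqrt n$. For matrix completion, the rate with a single logarithm was obtained recently [7], [8].

In this work, we prove two guarantees for (1). The first holds for every invertible $L$ and every incoherent tensor. It contains the theorem of [4], saves a logarithm, and can disregard the smallest singular values of $L$. The second concerns random singular vectors. Its rank bound has the optimal linear order and does not depend on the singular values of $L$ at all.

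Section II fixes the notation and defines the trimmed condition number. Section III states the guarantees. Section IV gives examples and lower bounds, and Section V concludes. The two theorems are proved in the Appendix.

## II. Tensor Nuclear Norm and Trimmed Condition Number under Linear Transform

### A. Notations

For a tensor $\mathcal A$, we write $\mathcal A^{(t)}$ for a frontal slice and $\mathcal A_{ij:}$ for a tube. The unit tensors are $\mathfrak e_{ijk}$. The inner product and the norms $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ are entrywise. An unmarked norm is the Euclidean norm of a vector or the spectral norm of a linear map. We set

$$\|\mathcal A\|_{\rm nuc}=\sum_t\|\mathcal A^{(t)}\|_*,\qquad \|\mathcal A\|_{\rm op}=\max_t\|\mathcal A^{(t)}\|.$$

For a vector $v$, $\|v\|_{[s]}$ is the Euclidean norm of its $s$ entries of largest modulus. The orthogonal projection onto a subspace $F$, or onto the column space of a matrix $U$, is $P_F$ or $P_U$. A *frame* is a matrix with orthonormal columns. Throughout,

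$$n_{(1)}=\max(n_1,n_2),\quad n_{(2)}=\min(n_1,n_2),\quad p=10\log(2n_{(1)}n_3),\quad d=\max(n_{(1)},p).$$

The letter $C$ denotes an absolute constant unless we say otherwise.

### B. Tensor Nuclear Norm and Error Model

A matrix $B\in\mathbb R^{n_3\times n_3}$ acts on a tensor tube by tube, and we write $B\mathcal A=\mathcal A\times_3B$. For an invertible real $L$, the tubal rank of $\mathcal A$ is $\max_t\operatorname{rank}(L\mathcal A)^{(t)}$, and its tensor nuclear norm is $\|L\mathcal A\|_{\rm nuc}$. Rescaling $L$ only rescales $\lambda$ in (1). We call $L$ *normalized* if its longest column has length one. After normalization, [4] treats orthogonal $L$ with $\lambda=1/\sqrt{n_{(1)}}$.

Fix $0<\rho<1/2$ and put $\varepsilon=1-2\rho$. Each position belongs to the error set $\Omega$ independently with probability $\rho$.

**Definition 1 (Success).** Program (1) *succeeds* if $(\mathcal L_0,\mathcal S_0)$ is its unique minimizer for every $\mathcal S_0$ supported in $\Omega$.

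Success passes to subsets of $\Omega$, and $|\Omega|\ge\lfloor\rho n_1n_2n_3\rfloor$ with probability at least $1/2$. Our guarantees therefore also hold for a uniformly random support of any fixed size up to $\rho n_1n_2n_3$, with the failure probability doubled.

### C. Trimmed Condition Number

Let $c_0\in(0,1)$ be the absolute constant fixed in Appendix A.

**Definition 2 (Trimmed condition number).** A subspace $F\subset\mathbb R^{n_3}$ is *removable* if at least one of the following holds:

- (R1) $\max_k\|P_Fe_k\|^2\le c_0\varepsilon^2/p$.
- (R2) For some integer $s$ with $(\dim F+p)/(c_0\varepsilon^2)\le s\le n_3$, every $v\in F$ obeys $\|v\|_{[s]}\le\|v\|/6$.

We define

$$\omega=\omega(L)=\min\{\|P_{F^\perp}L^{-1}\|:\ F\text{ removable}\}.$$

Thus directions that $L$ nearly annihilates are ignored if they are well spread. The zero subspace is removable, so $\omega\le\|L^{-1}\|\le\kappa(L)$ for normalized $L$. For orthogonal $L$ we have $\omega=1$.

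## III. TRPCA under Invertible Transforms and the Exact Recovery Guarantees

### A. Tensor Incoherence Conditions

Let $\mathcal L_0$ have tubal rank at most $r$, where $r\ge1$. Write

$$(L\mathcal L_0)^{(t)}=U_t\Sigma_tV_t^\top,\qquad \mathcal E^{(t)}=U_tV_t^\top, \tag{2}$$

where $U_t,V_t$ are frames with $r$ columns and $\Sigma_t$ is diagonal and nonnegative.

**Definition 3 (Tensor incoherence).** For normalized $L$, the tensor $\mathcal L_0$ is *$\mu$-incoherent* if, for all $i,j,k$,

$$\sum_tL_{tk}^2\|U_t^\top e_i\|^2\le\frac{\mu r}{n_1},\qquad \sum_tL_{tk}^2\|V_t^\top e_j\|^2\le\frac{\mu r}{n_2},\qquad \|L^\top\mathcal E\|_\infty\le\sqrt{\frac{\mu r}{n_1n_2}}. \tag{3}$$

For orthogonal $L$, these are exactly the three conditions of [4], written slice by slice. For general $L$, the first two also appear in [6].

### B. Main Results

**Theorem 1.** *There are absolute constants $c_1,c_2\in(0,1)$ with the following property. Let $L$ be any normalized invertible matrix, and let $\mathcal L_0$ be $\mu$-incoherent with*

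$$r\le\frac{c_1\varepsilon^2\,n_{(2)}}{\mu\,\omega^2\,p}. \tag{4}$$

*Then (1) succeeds with probability at least $1-(n_{(1)}n_3)^{-10}$ for each $\lambda$ such that*

$$\frac4\varepsilon\sqrt{\frac{\mu r}{n_1n_2}}\le\lambda\le\frac{c_2}{\omega}\sqrt{\frac{\log(1/\rho)}{d}}. \tag{5}$$

*This interval contains $c_2/(2\omega\sqrt d)$. Any upper bound on $\omega$ may be used in place of $\omega$.*

The second theorem removes both the logarithm and the conditioning from the rank bound.

**Theorem 2.** *For every $\rho\in(0,1/2)$ there are $\alpha,\lambda_0,c\in(0,1)$, depending only on $\rho$, with the following property. Fix arbitrary numbers $0<\sigma_1\le\dots\le\sigma_{n_3}$ and let*

$$L=R\operatorname{diag}(\sigma_1,\dots,\sigma_{n_3})\,Q^\top .$$

*Let the orthogonal matrices $R,Q$ and the frames $U_t,V_t$ in (2) be uniformly distributed, and independent of each other and of $\Omega$. Suppose that $p\le c\min(n_{(1)},n_3)$ and*

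$$r\le c\,n_{(2)},\qquad \lambda=\lambda_0\,\sigma_{\lceil\alpha n_3\rceil}/\sqrt{n_{(1)}}. \tag{6}$$

*Then, with probability at least $1-(n_{(1)}n_3)^{-10}$, program (1) succeeds for all choices of $\Sigma_1,\dots,\Sigma_{n_3}$.*

We compare these results with [4].

1. Theorem 1 contains the main theorem of [4]. For orthogonal $L$ we have $\omega=1$, and (3) forces $\mu\ge1$, so (4) gives $d=n_{(1)}$. The weight $1/\sqrt{n_{(1)}}$ then lies in (5) when $\rho$ is a small absolute constant.

2. Theorem 1 drops orthogonality and gains a logarithm in the rank. It also allows every $\rho<1/2$, and the signs of the errors may be chosen after $\Omega$ is seen.

3. In Theorem 2, the condition number may be exponential in the dimensions, or larger. The spectrum of $L$ enters only through the choice of $\lambda$, which is set by a quantile of the singular values. The rank has the optimal order, since $r\le n_{(2)}$ always. By conditioning on the singular values, the theorem covers Gaussian matrices, their inverses, and products of any number of independent ones. It also covers the random orthogonal transforms tested in [4].

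4. Theorem 2 assumes random singular vectors, so it does not imply Theorem 1. Proposition 3 shows that the dependence on the conditioning cannot be removed for all transforms and all incoherent tensors.

## IV. Examples and Lower Bounds

### A. Two Ill-Conditioned Transforms

The following transforms have condition number of order $n_3$, typically so in the random case. A rank bound with $\kappa(L)^2$ in place of $\omega^2$ would lose a factor of order $n_3^2$.

**Proposition 1.** *After normalization:*

*(a) The first difference matrix, with $1$ on the diagonal and $-1$ just below it, has $\omega\le Cp/\varepsilon^2$.*

*(b) If $p/n_3$ is below a constant depending on $\rho$, a standard Gaussian matrix has $\omega\le8/\alpha$ with probability $1-O(e^{-p})$, where $\alpha$ is as in Theorem 2.*

*Proof.* (a) The singular values are $2\sin\frac{(2l-1)\pi}{4n_3+2}$, and the right singular vectors are sinusoids with entries at most $\sqrt{2/n_3}$ in modulus. The span of the first $j=\lfloor c_0\varepsilon^2n_3/(2p)\rfloor$ of them satisfies (R1). The next singular value is at least $(j+1)/(2n_3)$, and the columns have length at most $\sqrt2$.

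(b) Let $m=\lceil\alpha n_3\rceil$. The right singular subspace of the $m$ smallest singular values is uniformly distributed, so it is removable by Step 1 of Appendix D. The next singular value is at least the least singular value of an $n_3\times(n_3-m)$ submatrix. By (10) below, this is at least $\sqrt{n_3}-\sqrt{n_3-m}-\sqrt{2p}\ge\alpha\sqrt{n_3}/4$, and all columns have length at most $2\sqrt{n_3}$. ∎

### B. Sharpness of Theorem 1

Here $\rho$ is fixed and $n_1=n_2=n\to\infty$. We use the orthogonal DCT-IV matrix of order $q$, whose entries are nonzero and at most $\sqrt{2/q}$ in modulus. The first example shows that the bound (4) on $\mu r$ needs its logarithm.

**Proposition 2.** *For every orthogonal $L$ with $n_3\le n$, there is a $\mu$-incoherent tensor with $r=1$ and $\mu=O(n/\log n)$ on which, with probability tending to one, (1) fails for every $\lambda>0$.*

*Proof.* Let $b=\lfloor\log n/(2\log(1/\rho))\rfloor$ and $v=b^{-1/2}(e_1+\dots+e_b)$. Let $\theta_1,\dots,\theta_{n_3}$ be distinct columns of the DCT-IV matrix of order $n$. By Hoeffding's inequality, their signs can be chosen so that the unit vectors $u_t=\sum_kL_{tk}\theta_k$ have entries $O(\sqrt{\log n/n})$. Set $\mathcal L_0^{(k)}=\theta_kv^\top$. The transformed slices are $u_tv^\top$, and $L^\top\mathcal E=\mathcal L_0$. So (3) holds with $\mu=2n/b$ for large $n$.

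Since $\rho^b\ge n^{-1/2}$, with probability tending to one $\Omega$ contains $\{i\}\times\{1,\dots,b\}\times\{1\}$ for some $i$. Let $\mathcal S_0=-\mathcal L_0$ on this set. Replacing both tensors by zero there preserves their sum and decreases the $\ell_1$-norm. The new transformed slices have rank at most one and total squared Frobenius norm below $n_3$. By Cauchy–Schwarz, the tensor nuclear norm drops below its old value $n_3$. ∎

The second example shows that the factor $\omega^{-2}$ is needed, even if each slice has its own weight.

**Proposition 3.** *Let $L$ be the normalization of $\left(\begin{smallmatrix}1&1-\eta\\1-\eta&1\end{smallmatrix}\right)$, where $0<\eta\le1/2$. Let $r$ divide $n$, with $r>32n/(\rho^2\omega^2)$. There is a $4$-incoherent tensor of tubal rank $r$ on which, with probability tending to one, minimizing*

$$\sum_ta_t\|(L\mathcal L)^{(t)}\|_*+\sum_k\lambda_k\|\mathcal S^{(k)}\|_1$$

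*subject to $\mathcal X=\mathcal L+\mathcal S$ fails for all positive weights $a_t,\lambda_k$.*

*Proof.* Let the columns of $U$ be the normalized indicators of $r$ equal blocks of coordinates. Let $V=U\Theta$, with $\Theta$ the DCT-IV matrix of order $r$. Take both transformed slices equal to $UV^\top$. Then (3) holds with $\mu=4$. Let the errors be positive in the first slice and negative in the second.

Absorb the normalization of $L$ into the $a_t$. Optimality gives $W_t\in\partial\|UV^\top\|_*$ and $Y_k\in\lambda_k\partial\|\mathcal S_0^{(k)}\|_1$ with

$$Y_1=a_1W_1+(1-\eta)a_2W_2,\qquad Y_2=(1-\eta)a_1W_1+a_2W_2.$$

Hence $Y_1-(1-\eta)Y_2=\eta(2-\eta)a_1W_1$. With probability tending to one, at least $\rho^2n^2/4$ tubes are fully corrupted, and the left side is at least $\lambda_1$ at each of them. Comparing Frobenius norms gives $\lambda_1\rho n/2\le2\eta a_1\sqrt n$. Also $a_1r\le\langle Y_1,UV^\top\rangle\le\lambda_1n\sqrt r$. Thus $r\le16\eta^2n/\rho^2$. Since $\omega\le\sqrt2/\eta$, this contradicts the assumption on $r$. ∎

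## V. Conclusions

Exact recovery by TRPCA does not require an orthogonal transform. For arbitrary incoherent tensors, the rank bound pays the square of a trimmed condition number. For random singular vectors, it is linear in the dimension for every spectrum of the transform. Our constants are not optimized. It remains open to characterize the deterministic transforms for which the conclusion of Theorem 2 holds, and to treat transforms learned from the corrupted data.

## Appendix

### A. A Recovery Criterion

Let $V_t'$ be frames whose column spaces contain those of $V_t$. Let $\Pi$ be the orthogonal projection that acts on slice $t$ by

$$\Pi_tX=X-(I-P_{U_t})X(I-P_{V'_t}),$$

and put $\Pi^\perp=I-\Pi$. Note that $\|\Pi_tX\|_F^2\le\|U_t^\top X\|_F^2+\|XV_t'\|_F^2$. Define the norm

$$\mathsf N(\mathcal H)=\varepsilon\|\mathcal H\|_1+\lambda^{-1}\|\Pi^\perp L\mathcal H\|_{\rm nuc}.$$

Its dual norm satisfies

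$$\mathsf N^\circ(\mathcal Y)\le\|\mathcal Y\|_\infty/\varepsilon,\qquad \mathsf N^\circ(L^\top\Pi^\perp\mathcal W)\le\lambda\|\mathcal W\|_{\rm op}. \tag{7}$$

Write $\mathbb E_p\xi=(\mathbb E|\xi|^p)^{1/p}$. By Markov's inequality, $|\xi|\le e\,\mathbb E_p\xi$ with probability at least $1-e^{-p}$.

Let $\mathcal G$ be a standard Gaussian tensor. A random tensor or matrix is *$a$-regular* if it equals $f(\mathcal G)$ for an odd map $f$ that is $a$-Lipschitz in the Frobenius norm. Set

$$[\![\mathcal Z]\!]=\mathbb E_p\mathsf N^\circ(\mathcal Z),\qquad \Lambda=\sup\{[\![\mathcal Z]\!]:\mathcal Z\text{ is 1-regular}\}.$$

The number $\Lambda$ is finite, because $\|\mathcal Z\|_F\le\|\mathcal G\|_F$ for 1-regular $\mathcal Z$.

Let $\mathcal Z$ be $a$-regular and $\|\mathcal B\|_F\le1$. Then $\langle\mathcal B,\mathcal Z\rangle$ is centered. By the Gaussian Poincaré and concentration inequalities, it has variance at most $a^2$ and tails at most $2e^{-u^2/2a^2}$. The largest modulus of $J$ such variables has $\mathbb E_p$ at most $Ca\sqrt{\log J+p}$. Hence, for a linear map $\mathsf K$ on tensors,

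$$\mathbb E_p\|\mathsf K\mathcal Z\|_\infty\le Ca\sqrt p\,\max_{ijk}\|\mathsf K^*\mathfrak e_{ijk}\|_F,\qquad \mathbb E_p\|\mathcal Z\|_{\rm op}\le Ca\sqrt d. \tag{8}$$

The second bound uses $1/4$-nets of the two unit spheres, and it only requires each slice to be $a$-regular.

The next proof bounds an $\ell_1$ empirical process. Gong, Lai and Ma [9] study the same process on the tangent space for nonconvex matrix RPCA.

**Lemma 1.** *There is an absolute $c_*\in(0,1)$ such that (1) succeeds with probability at least $1-e^{-p}$ whenever $\Lambda\le c_*\sqrt{\log(1/\rho)}$ and $\mathsf N^\circ(L^\top\mathcal E)\le\lambda/4$.*

*Proof.* Let $\chi_x$ be the indicator that position $x$ lies in $\Omega$, and put

$$T=\sup_{\mathsf N(\mathcal H)\le1}\Big|\sum_x(\chi_x-\rho)|\mathcal H_x|\Big|.$$

By Jensen's inequality, $\mathbb E_pT$ does not decrease if we replace $\chi-\rho$ by $\xi=\chi-\chi'$, where $\chi'$ is an independent copy. Given the moduli $|\xi_x|$, the signs of the $\xi_x$ are independent and uniform. The contraction principle [10, Theorem 4.12] lets us remove the 1-Lipschitz map $|\cdot|$ from each term of such a supremum at the cost of a factor 2. Thus $\mathbb E_pT\le2\mathbb E_p\mathsf N^\circ(\xi)$.

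Realize $\xi_x=\operatorname{sgn}(\mathcal G_x)\mathbf 1\{|\mathcal G_x|>u\}$, where $\mathbb P(|\mathcal G_x|>u)=2\rho(1-\rho)$. Then $\mathbb E[\mathcal G\mid\xi]=u'\xi$ with $u'\ge u\ge\sqrt{\log(1/\rho)}/C$. Jensen's inequality gives $\mathbb E_pT\le C\Lambda/\sqrt{\log(1/\rho)}$. For small $c_*$, we get $T\le1/4$ with probability at least $1-e^{-p}$.

On this event, for all $\mathcal H$ and all $\mathcal S_0$ supported in $\Omega$,

$$\|\mathcal S_0-\mathcal H\|_1-\|\mathcal S_0\|_1\ge\sum_x(1-2\chi_x)|\mathcal H_x|\ge\varepsilon\|\mathcal H\|_1-\tfrac12\mathsf N(\mathcal H).$$

The subgradient inequality for each slice gives

$$\|L(\mathcal L_0+\mathcal H)\|_{\rm nuc}-\|L\mathcal L_0\|_{\rm nuc}\ge\langle L^\top\mathcal E,\mathcal H\rangle+\|\Pi^\perp L\mathcal H\|_{\rm nuc}.$$

So the objective increases by at least $\langle L^\top\mathcal E,\mathcal H\rangle+\frac\lambda2\mathsf N(\mathcal H)\ge\frac\lambda4\mathsf N(\mathcal H)$, which is positive for $\mathcal H\neq0$. ∎

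We bound $\Lambda$ in terms of itself by clipping. The idea comes from the construction of Kashin representations by Lyubarskii and Vershynin [11]. Wright et al. [12] used a related iterative correction of dual certificates.

**Lemma 2.** *Let $1\le s\le n_3$. Suppose that a linear map $\mathsf K$ satisfies*

$$\sum_{i,j}\|(\mathsf K\mathcal A)_{ij:}\|_{[s]}^2\le\eta^2\|\mathcal A\|_F^2\ \text{ for all }\mathcal A,\qquad \max_{i,j}\sum_k\|\mathsf K^*\mathfrak e_{ijk}\|_F^2\le h^2.$$

*Then every 1-regular $\mathcal Z$ obeys*

$$[\![\mathsf K\mathcal Z]\!]\le\frac{C(h+\eta\sqrt p)}{\varepsilon\sqrt s}+3\eta\Lambda.$$

*Proof.* For $v\in\mathbb R^{n_3}$, put $\tau(v)=\|v\|_{[s]}/\sqrt s$ and $\phi(v)_k=\operatorname{sgn}(v_k)(|v_k|-\tau(v))_+$. The map $\phi$ is odd, and $\phi(v)$ has at most $s$ nonzero entries. So $\phi(v)-\phi(v')$ has at most $2s$ nonzero entries, each bounded by $|v_k-v_k'|+|\tau(v)-\tau(v')|$. Therefore

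$$\|\phi(v)-\phi(v')\|\le2\sqrt2\,\|v-v'\|_{[s]}.$$

Apply $\phi$ to every tube. Then $\phi(\mathsf K\mathcal Z)$ is $3\eta$-regular, so it contributes at most $3\eta\Lambda$.

The remainder has entries of modulus at most $\max_{ij}\|(\mathsf K\mathcal Z)_{ij:}\|_{[s]}/\sqrt s$. Each norm in this maximum is $\eta$-Lipschitz in $\mathcal G$, and has mean at most $h$ by the variance bound above. Gaussian concentration and (7) finish the proof. ∎

Let $F$ attain the minimum in Definition 2, and let $\mathcal Z$ be 1-regular. Then

$$[\![P_F\mathcal Z]\!]\le C\sqrt{c_0}+\Lambda/2.$$

Under (R1) this follows from (7) and (8). Under (R2) it is Lemma 2 with $\eta=1/6$ and $h^2=\dim F$. We fix $c_0$ so that the first term is at most $c_*/16$. Moreover, $P_{F^\perp}\mathcal Z$ is the image under $L^\top$ of the $\omega$-regular tensor $L^{-\top}P_{F^\perp}\mathcal Z$. Taking the supremum over $\mathcal Z$ and rearranging, we get

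$$\Lambda\le c_*/8+2\omega\sup\{[\![L^\top\mathcal W]\!]:\mathcal W\text{ is 1-regular}\}. \tag{9}$$

Nothing so far requires $L$ to be normalized.

### B. Proof of Theorem 1

Take $V_t'=V_t$. By (3),

$$\|\Pi L\mathfrak e_{ijk}\|_F^2=\sum_tL_{tk}^2\|\Pi_t(e_ie_j^\top)\|_F^2\le2\mu r/n_{(2)}.$$

For 1-regular $\mathcal W$, split $L^\top\mathcal W=L^\top\Pi\mathcal W+L^\top\Pi^\perp\mathcal W$. Then (7) and (8) give

$$[\![L^\top\mathcal W]\!]\le\frac C\varepsilon\sqrt{\frac{\mu rp}{n_{(2)}}}+C\lambda\sqrt d.$$

By (4), (5) and (9),

$$\Lambda\le c_*/8+C\sqrt{c_1}+Cc_2\sqrt{\log(1/\rho)}.$$

Since $\log(1/\rho)\ge\log2$, this is at most $c_*\sqrt{\log(1/\rho)}$ for small $c_1,c_2$. Also $\mathsf N^\circ(L^\top\mathcal E)\le\lambda/4$ by (3), (5) and (7). Lemma 1 now applies.

Finally, $d\le n_{(1)}p$, so the lower end of (5) is at most $4\sqrt{c_1}/(\omega\sqrt d)$. Taking $c_1\le c_2^2/64$ puts $c_2/(2\omega\sqrt d)$ in the interval. ∎

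### C. Two Random Matrix Estimates

We recall [13] that a standard Gaussian $a\times b$ matrix with $a\ge b$ has $\mathbb E\sigma_{\min}\ge\sqrt a-\sqrt b$, and that with probability at least $1-2e^{-u^2/2}$,

$$\sqrt a-\sqrt b-u\le\sigma_{\min}\le\sigma_{\max}\le\sqrt a+\sqrt b+u. \tag{10}$$

The next proof combines the moment comparison of Bandeira and van Handel [14] with a bound on noncommutative sums in the manner of Buchholz [15].

**Lemma 3.** *Let $\Gamma$ act on slice $t$ by an orthogonal projection $\Gamma_t$ of $\mathbb R^{n_1\times n_2}$. Suppose that $\|\sum_t\Gamma_t\|\le q$ for a positive integer $q$, and that $q+p\le m\le n_3$. Let $B\in\mathbb R^{n_3\times m}$ be standard Gaussian and $D=BB^\top/m-I$. Then*

$$\mathbb E_p\|\Gamma D\Gamma\|\le C\sqrt{(q+p)/m}.$$

*Proof.* Let $w\in[p,p+2]$ be an even integer. We have

$$\operatorname{tr}(\Gamma D\Gamma)^w=\sum_{t_1,\dots,t_w}D_{t_1t_2}\cdots D_{t_wt_1}\operatorname{tr}(\Gamma_{t_1}\cdots\Gamma_{t_w}).$$

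Each entry of $D$ is an average of centered products of two Gaussians. By Wick's formula, the expected product of the entries is a sum over those pairings of the $2w$ Gaussians that have no pair inside one factor. Each pairing imposes equalities among the $t_i$, and summing over the column indices gives it a positive weight. Thus

$$\mathbb E\,D_{t_1t_2}\cdots D_{t_wt_1}=\sum_\pi a_\pi\mathbf 1\{t\sim\pi\}.$$

Here $\pi$ runs over the partitions of $\{1,\dots,w\}$, and $t\sim\pi$ means that $t$ is constant on each block. Different blocks may take the same value. The coefficients $a_\pi\ge0$ depend only on $\pi$ and $m$.

We claim that $S_\pi=\sum_{t\sim\pi}\Gamma_{t_1}\cdots\Gamma_{t_w}$ has norm at most $q^{|\pi|}$. Give each block of size at least two its own auxiliary copy of $\mathbb R^{n_3}$, present from its first position to its last. Then $S_\pi$ is the product, in order, of the following operators, each tensored with the identity on the other copies present.

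| Position in its block | Operator | Norm at most |
|---|---|---|
| only | $\sum_t\Gamma_t$ | $q$ |
| first | $\sum_t\Gamma_t\otimes e_t^\top$ | $\sqrt q$ |
| intermediate | $\sum_t\Gamma_t\otimes e_te_t^\top$ | $1$ |
| last | $\sum_t\Gamma_t\otimes e_t$ | $\sqrt q$ |

Each block contributes at most $q$, which proves the claim.

Let $D_q$ be the $q\times q$ version of $D$. The same expansion gives $\mathbb E\operatorname{tr}D_q^w=\sum_\pi a_\pi q^{|\pi|}$. Hence

$$\mathbb E\|\Gamma D\Gamma\|^w\le n_1n_2\,\mathbb E\operatorname{tr}D_q^w\le n_1n_2q\,\mathbb E\|D_q\|^w.$$

Take $w$-th roots, and use (10) and $n_1n_2q\le e^p$. ∎

Next let $M=QM_0$, where $Q$ is a uniformly random orthogonal matrix of order $n_3$ and $M_0$ is a fixed square matrix with $\|M_0\|\le1$. For an integer $l\in[p,n_3]$, with probability at least $1-e^{-p}$,

$$\text{every }l\times l\text{ submatrix of }M\text{ has norm at most }C\sqrt{(l/n_3)\log(en_3/l)}. \tag{11}$$

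Indeed, $x^\top My$ is subgaussian with parameter $C/\sqrt{n_3}$ for fixed unit vectors $x,y$. A union bound over $\binom{n_3}{l}^29^{2l}$ pairs of net points gives (11).

**Lemma 4.** *Let $p/n_3\le\theta\le1/2$ and $s=\lceil\sqrt\theta\,n_3\rceil$. Let $U_1,\dots,U_{n_3}$ be uniformly random $n\times r$ frames with $r\le\theta n$, independent of each other and of $Q$. With probability at least $1-2e^{-p}$, every $Y\in\mathbb R^{n\times n_3}$ with $s$-sparse rows satisfies*

$$\sum_t\|U_t^\top YMe_t\|^2\le C\theta^{1/5}\|Y\|_F^2.$$

*Proof.* Put $l=\lceil\theta^{1/4}n_3\rceil\ge s$ and fix $Q$ satisfying (11). Fix $Y$ with $\|Y\|_F=1$ and let $y_t=YMe_t$, so that $\sum_t\|y_t\|^2\le1$. Let $J$ index the $l$ longest of these vectors. Applying (11) to each row of $Y$ gives

$$\sum_{t\in J}\|y_t\|^2\le C\theta^{1/4}\log(e/\theta)\le C\theta^{1/5}.$$

For a unit vector $x$, the variable $\beta=\|U_t^\top x\|^2$ has moments $\mathbb E(\chi_r^2)^j/\mathbb E(\chi_n^2)^j\le\mathbb E(\chi_r^2)^j/n^j$. Hence $\mathbb Ee^{n\beta/4}\le2^{r/2}$. For $t\notin J$, the weights $l\|y_t\|^2$ are at most one and sum to at most $l$. Independence and Jensen's inequality give

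$$\mathbb E\exp\Big(\frac{nl}4\sum_{t\notin J}\|U_t^\top y_t\|^2\Big)\le2^{rl/2}.$$

So this sum over $t\notin J$ exceeds $2\theta+u$ with probability at most $e^{-nlu/4}$.

For each choice of row supports, take a $1/2$-net of the unit sphere of the matrices with those supports. There are at most $(5en_3/s)^{ns}$ points in all. Choose

$$u=8(s/l)\log(5en_3/s)\le C\theta^{1/5}.$$

The bound then holds at all net points except with probability $e^{-ns}\le e^{-p}$. The map $Y\mapsto(U_t^\top YMe_t)_t$ is linear, so passing from each net to its sphere at most doubles its norm. ∎

### D. Proof of Theorem 2

Transposing the slices if necessary, assume $n_2=n_{(1)}$, so that $d=n_2$. Put $m=\lceil\alpha n_3\rceil$ and rescale so that $\sigma_m=1$. We choose $\alpha$, then $\lambda_0$, then a small $\delta>0$, and set $c=\delta^6$. From Step 2 on, $C$ may depend on $\rho$ and $\alpha$, but not on $\lambda_0$, $\delta$ or the $\sigma_i$.

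Step 1 discards the singular values below one. Steps 2 and 3 make all corrections in a subspace that avoids the singular values above one. Step 4 bounds $\mathsf N^\circ(L^\top\mathcal E)$.

*Step 1: the small singular values.* Choose an absolute $\beta_0\in(0,1)$ so small that (11), with $M_0=I$ and $l=\lceil\beta_0n_3\rceil$, gives the bound $1/6$. Set $\alpha=c_0\varepsilon^2\beta_0/3$. For $c\le\alpha$ we have $m+p\le c_0\varepsilon^2l$. So, with probability at least $1-e^{-p}$, the span $F$ of the first $m$ columns of $Q$ satisfies (R2). On this event,

$$\omega\le\|P_{F^\perp}L^{-1}\|\le1.$$

*Step 2: the large singular values.* Generate $R$ by applying Gram–Schmidt to a standard Gaussian matrix, and let $B$ consist of the first $m$ columns of that matrix. Put

$$G=BB^\top/m,\qquad D=G-I,\qquad M=L^\top G=Q\operatorname{diag}(\sigma)R^\top G.$$

Only the first $m$ rows of $R^\top G$ are nonzero. Hence $\|M\|\le\|G\|$, and $\|G\|\le C$ with probability at least $1-2e^{-p}$ by (10).

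Let $r'=\lfloor\delta n_2\rfloor$, so that $r'\ge\delta n_2/2\ge4r$. Generate $V_t=V_t'O_t$ from independent uniform frames $V'_t\in\mathbb R^{n_2\times r'}$ and $O_t\in\mathbb R^{r'\times r}$. These $V'_t$ define $\Pi$ and $\mathsf N$. Let $\Pi_0$ act on slice $t$ by $X\mapsto P_{U_t}X$, so that $\Pi\Pi_0=\Pi_0$.

With probability at least $1-10e^{-p}$ on the event $\|G\|\le C$, the following hold for both $(\Gamma,\theta)=(\Pi,\delta)$ and $(\Gamma,\theta)=(\Pi_0,\delta^6)$, and for all $\mathcal A$:

- (a) $\|\sum_t\Gamma_t\|\le C\theta n_3$.
- (b) $\|\Gamma D\Gamma\|\le C\sqrt\theta$, and $\max_t\|(D\Gamma\mathcal A)^{(t)}\|_F\le C\sqrt\theta\,\|\mathcal A\|_F$.
- (c) $\sum_{ij}\|(M\Gamma\mathcal A)_{ij:}\|_{[s]}^2\le C\theta^{1/5}\|\mathcal A\|_F^2$, where $s=\lceil\sqrt\theta\,n_3\rceil$.

For (a), the $\Gamma_t$ are independent projections with $\mathbb E\Gamma_t\preceq2\theta I$. The matrix Chernoff inequality [16] gives

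$$\mathbb P\Big(\Big\|\sum_t\Gamma_t\Big\|\ge2u\theta n_3\Big)\le n_1n_2(e/u)^{2u\theta n_3}\qquad(u\ge e).$$

Take $u=e^2$ and use $\theta n_3\ge p$.

For (b), condition on the frames and fix $t$. Let $\tilde\Gamma$ be $\Gamma$ with $\Gamma_t$ replaced by the identity. This adds at most one to the norm in (a), so Lemma 3 gives $\mathbb E_p\|\tilde\Gamma D\tilde\Gamma\|\le C\sqrt\theta$ when $\delta$ is small. Both $\Gamma D\Gamma$ and $\mathcal A\mapsto(D\Gamma\mathcal A)^{(t)}$ are obtained from $\tilde\Gamma D\tilde\Gamma$ by composing with projections. The maximum over $t$ costs a factor $n_3^{1/p}\le e$.

For (c), duality reduces the claim to $\|\Gamma M^\top\mathcal Y\|_F^2\le C\theta^{1/5}\|\mathcal Y\|_F^2$ for all $\mathcal Y$ with $s$-sparse tubes. Condition on $R$ and $B$, and use Lemma 4 for $M/\|G\|$. Summing over the lateral slices $Y=\mathcal Y(:,j,:)$ bounds $\sum_t\|U_t^\top(M^\top\mathcal Y)^{(t)}\|_F^2$. When $\Gamma=\Pi$, the horizontal slices and the frames $V_t'$ likewise bound $\sum_t\|(M^\top\mathcal Y)^{(t)}V_t'\|_F^2$.

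Now fix $L,B,U_t,V_t'$ for which all these events hold. Only the $O_t$ and $\Omega$ remain random. By (a),

$$\sum_k\|\Gamma M^\top\mathfrak e_{ijk}\|_F^2=\sum_t\|Me_t\|^2\,\|\Gamma_t(e_ie_j^\top)\|_F^2\le C\theta n_3.$$

Together with (c) and Lemma 2, this gives, for every 1-regular $\mathcal Z$,

$$[\![M\Gamma\mathcal Z]\!]\le C\theta^{1/10}(1+\Lambda). \tag{12}$$

*Step 3: the bound on $\Lambda$.* By (b), $\|\Pi D\Pi\|\le C\sqrt\delta\le1/2$. Let $\mathsf J=(I+\Pi D\Pi)^{-1}\Pi$. Then

$$\Pi\mathsf J=\mathsf J,\qquad \Pi G\mathsf J=\Pi,\qquad \|\mathsf J\|\le2,\qquad \|\mathsf J-\Pi\|\le C\sqrt\delta.$$

For any $\mathcal W$, the tensor $\mathcal W-G\mathsf J\mathcal W$ is therefore annihilated by $\Pi$. Since $\Pi^\perp G\mathsf J=\Pi^\perp D\mathsf J$, we obtain

$$L^\top\mathcal W=M\Pi\mathsf J\mathcal W+L^\top\Pi^\perp(\mathcal W-D\mathsf J\mathcal W). \tag{13}$$

For 1-regular $\mathcal W$, bound the first term by (12) and the second by (7) and (8). Then (9) and $\omega\le1$ give

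$$\Lambda\le c_*/8+C\lambda_0+C\delta^{1/10}(1+\Lambda).$$

Choose $\lambda_0$ with $C\lambda_0\le c_*/8$. For all small $\delta$, it follows that $\Lambda\le c_*/2\le c_*\sqrt{\log(1/\rho)}$.

*Step 4: the bound on $\mathsf N^\circ(L^\top\mathcal E)$.* Apply (13) to $\mathcal W=\Pi_0\mathcal G$, for which $\Pi^\perp\mathcal W=0$. We have

$$\mathsf J\mathcal W=\Pi_0\mathcal G+\Pi\mathcal Z,\qquad \mathcal Z=(\mathsf J-\Pi)\Pi_0\mathcal G,$$

and $\mathcal Z$ is $C\sqrt\delta$-regular. The two cases of (12) yield

$$[\![M\mathsf J\mathcal W]\!]\le C\delta^{6/10}+C\delta^{1/2}\delta^{1/10}.$$

By (b), each slice of $D\mathsf J\mathcal W$ is $C(\delta^3+\delta)$-regular. So the second term of (13) contributes at most $C\delta$, and

$$[\![L^\top\Pi_0\mathcal G]\!]\le C\delta^{3/5}. \tag{14}$$

We pass from $\Pi_0\mathcal G$ to $\mathcal E$ by the polar decomposition, as in [17]. The matrices $K_t=V_t'^\top(\mathcal G^{(t)})^\top U_t$ are independent and standard Gaussian of size $r'\times r$. We may realize $O_t$ through $K_t=O_t(K_t^\top K_t)^{1/2}$, where the two factors are independent. By rotation invariance, $\mathbb E(K_t^\top K_t)^{1/2}=\gamma I$, with $\gamma\ge\sqrt{r'}-\sqrt r\ge\sqrt{r'}/2$. Now

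$$(\Pi_0\mathcal G)^{(t)}=U_tK_t^\top V_t'^\top+P_{U_t}\mathcal G^{(t)}(I-P_{V_t'}),$$

and the last term is centered and independent of all the $K_t$. Hence $\mathbb E[\Pi_0\mathcal G\mid O_1,\dots,O_{n_3}]=\gamma\mathcal E$. The norm $\mathsf N$ does not depend on the $O_t$, so Jensen's inequality and (14) give

$$\mathbb E_p\mathsf N^\circ(L^\top\mathcal E)\le\frac{C\delta^{3/5}}{\sqrt{\delta n_2}}=\frac{C\delta^{1/10}}{\sqrt{n_2}}.$$

For small $\delta$ this is at most $\lambda/(4e)$. Thus $\mathsf N^\circ(L^\top\mathcal E)\le\lambda/4$ with probability at least $1-e^{-p}$.

Both hypotheses of Lemma 1 now hold. Neither they nor the event in that lemma involve the $\Sigma_t$. The total failure probability is at most $20e^{-p}\le(n_{(1)}n_3)^{-10}$. ∎
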